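\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}

\title{Maximum ATSP with Weights Zero and One without Path Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.~}}{\hfill$\Box$\par\medskip}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Paluch's combinatorial $3/4$-approximation for the maximum asymmetric TSP with weights zero and one. The proofs of Bl\"aser and of Paluch build a multigraph of maximum degree three, modify it, and color it with two colors so that each color forms disjoint paths. We replace the modification and the coloring by an induction with two contraction rules, each of which spends at most two edges to gain one. The algorithm consists of two maximum size matching computations and a linear time step. With $n$ vertices and $m$ edges of weight one, it achieves ratio $3/4$ in time $O(n^{1/2}m)$ if $n\not\equiv 3 \pmod 4$. If $n\equiv 3\pmod 4$, it may lose an additive $1/4$, which at most $m/n$ further runs recover. The earlier proof achieves ratio $3/4$ in time $O(n^{1/2}m)$ for even $n$ and $O(n^{5/2}m)$ for odd $n$.
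\end{abstract}

\section{Introduction}

An instance of the maximum asymmetric traveling salesman problem with weights zero and one (Max (0,1)-ATSP) is a complete loopless directed graph $G$ in which every edge weighs zero or one. The goal is a tour through all vertices whose weight is as large as possible. We write $n$ for the number of vertices, $m$ for the number of edges of weight one, and $\OPT$ for the weight of a best tour. As Vishwanathan \cite{Vish} observed, approximation algorithms for this problem carry over to the minimum asymmetric traveling salesman problem with weights one and two (Min (1,2)-ATSP).

A maximum matching already gives ratio $1/2$. Vishwanathan \cite{Vish} obtained $7/12$, Kosaraju, Park and Stein \cite{KPS} obtained $38/63$, and the method of Bl\"aser and Siebert \cite{BS} gives $2/3$. Bl\"aser \cite{B34} reached $3/4$ by linear programming. Paluch \cite{Pal} reached the same ratio with a fast combinatorial algorithm, based on the half-edges of Paluch, Elbassioni and van Zuylen \cite{PEZ}. Hers is the simplest earlier proof that we know of. For arbitrary nonnegative weights, ratio $2/3$ is proved in \cite{KLSS,PEZ}, and much more involved algorithms with ratios $7/10$ and $3/4$ are presented in the preprints \cite{Pal710} and \cite{Pal34}. On the negative side, no ratio below $207/206$ is possible for Min (1,2)-ATSP unless P${}={}$NP \cite{Karp}.

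\medskip
\noindent{\bf Our approach and results.}
The algorithms of \cite{B34,Pal} have two stages. The first finds a multigraph of maximum degree three with about $\frac32\OPT$ edges of weight one. The second replaces some of its edges and then {\em path-2-colors} it, that is, partitions it into two collections of vertex-disjoint paths. Most of the difficulty lies in the second stage. Bl\"aser relies on a coloring lemma that goes back to \cite{KPS,LS}. Paluch classifies the cycles and paths of a relaxed cycle cover, flips the matching edges around each by rules that depend on its type, colors an auxiliary graph, and extends that coloring.

Only one of the two color classes is ever used, so we construct only one. We contract an edge, delete at most one other edge, and recurse. With double connections treated first, the multigraph stays in the same class, so a direct induction applies (Lemma~\ref{paths}). The argument does not need to know where an edge came from or on which cycle it lies.

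Our contribution is this induction. The bound that it proves is essentially implicit in \cite{B34,Pal}, and the shrinking of 2-cycles in its first case also appears in \cite{Pal}, as preprocessing. Our first stage is Paluch's, with a smaller, unweighted form of the gadget of \cite{PEZ}, and we prove it in full. The only result used without proof is that a maximum size matching of an undirected graph with $n$ vertices and $m$ edges can be found by a combinatorial algorithm in time $O(n^{1/2}m)$ \cite{MV}. The input is the list of edges of weight one, and all time bounds omit the $O(n)$ needed to list the vertices and write down a tour.

\begin{theorem}\label{main}
Max (0,1)-ATSP has a combinatorial algorithm with running time $O(n^{1/2}m)$ and the following guarantees.
\begin{itemize}
\item[(a)] Its tour weighs at least $\frac34\OPT$, unless both $n\equiv3\pmod 4$ and $\OPT=n$. In that case the tour weighs at least $\frac34\OPT-\frac14$.
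\item[(b)] If $n\equiv 3\pmod 4$, at most $m/n$ further runs give a tour of weight at least $\frac34\OPT$ on every instance. The total time is then $O((1+m/n)\,n^{1/2}m)$, which is $O(n^{3/2}m)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Min (1,2)-ATSP can be approximated within $5/4$ by a combinatorial algorithm, in time $O(n^{1/2}m)$ if $n\not\equiv3\pmod4$ and $O((1+m/n)\,n^{1/2}m)$ otherwise.
\end{corollary}

Theorem~1 of \cite{Pal} states ratio $3/4$ and time $O(n^{1/2}m)$ with no condition on $n$, but it is proved in that form for even $n$ only. For odd $n$, the end of Section~2 of that paper offers either ratio $\frac34(1-\frac1n)$, or ratio $3/4$ in time $O(n^{5/2}m)$. Theorem~\ref{main} contains the result for even $n$ and improves both results for odd $n$. Like \cite{Pal}, we do not obtain the exact ratio and the time $O(n^{1/2}m)$ simultaneously on all instances with $n\equiv 3\pmod 4$.

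\section{Multigraph built from two matchings}

We assume $n\geq4$, since smaller instances can be solved by inspection. Edges of weight one are called {\bf\em 1-edges}, and $G_1$ is the graph that they form. A {\bf\em path set} in a directed multigraph is a set of edges forming vertex-disjoint directed paths. As $G$ is complete, a path set of $G_1$ with $k$ edges extends to a tour of weight at least $k$. We look for a large path set inside a multigraph that satisfies the following conditions, taken from \cite{B34,Pal}.

\begin{definition}\label{thin}
A loopless directed multigraph is {\bf\em thin} if
\begin{itemize}
\item[(i)] no vertex is incident with more than three edges;
\item[(ii)] no indegree and no outdegree exceeds two;
\item[(iii)] no two vertices are joined by more than two edges, counting both directions.
\end{itemize}
\end{definition}

First we compute a maximum size matching $M$ of $G_1$, that is, a largest set of vertex-disjoint 1-edges. Let $M_2$ be the set of those $(u,v)\in M$ for which $(v,u)$ is also a 1-edge.

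Next we build an undirected graph $G'$. It has vertices $v_{in}$ and $v_{out}$ for every vertex $v$ of $G$. Every 1-edge $(u,v)$ such that neither $(u,v)$ nor $(v,u)$ lies in $M_2$ gives an {\bf\em ordinary} edge $\{u_{out},v_{in}\}$. Every $(u,v)\in M_2$ gives a {\bf\em gadget}, made of two new vertices $u^*,v^*$ and the five edges
\[
\{u_{in},u^*\},\quad \{u_{out},u^*\},\quad \{u^*,v^*\},\quad \{v^*,v_{in}\},\quad \{v^*,v_{out}\}.
\]
Thus $G'$ has at most $3n$ vertices and at most $3m$ edges.

We compute a maximum size matching $N$ of $G'$. Each edge of a gadget meets $u^*$ or $v^*$, so a gadget contains at most two edges of $N$. We call it {\bf\em full} if it contains two. In that case $u^*$ is matched to one of $u_{in},u_{out}$, and $v^*$ to one of $v_{in},v_{out}$. (These two edges play the role of the half-edges of \cite{PEZ,Pal}.)

Let $H$ be the multigraph on the vertices of $G$ that has edges of three types:
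\begin{enumerate}
\item a copy of every edge of $M$;
\item a copy of $(u,v)$ for every ordinary edge $\{u_{out},v_{in}\}\in N$;
\item a copy of $(v,u)$ for every $(u,v)\in M_2$ whose gadget is full.
\end{enumerate}
All of them are copies of 1-edges.

\begin{theorem}\label{multi}
The multigraph $H$ is thin and has at least $|M|+\OPT$ edges.
\end{theorem}

\begin{proof}
A vertex $u$ meets at most one edge of type 1, and at most one incoming and one outgoing edge of type 2. If it meets an edge of type 3, then that edge is the reverse of its edge of type 1. Moreover, one of $u_{in},u_{out}$ is then matched to $u^*$, so $u$ meets at most one edge of type 2. This proves (i) and (ii).

Two vertices matched by $M_2$ are joined only by one edge of type 1 and possibly one of type 3. Two vertices matched by $M\setminus M_2$ have a single 1-edge between them, and $H$ has at most two copies of it. Any other two vertices are joined only by edges of type 2, at most one in each direction. This proves (iii).

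Let $T$ be the set of 1-edges of an optimal tour. It does not contain two opposite edges. For each $(u,v)\in T$ take the ordinary edge $\{u_{out},v_{in}\}$ if it exists, and otherwise take the two gadget edges $\{u_{out},u^*\}$ and $\{v^*,v_{in}\}$. In every gadget not used in this way take $\{u^*,v^*\}$. The result is a matching of $G'$ of size $\OPT+|M_2|$. If $H$ has $k_2$ edges of type 2 and $k_3$ of type 3, we therefore get
\[
\OPT+|M_2|\;\le\;|N|\;\le\;k_2+k_3+|M_2|.
\]
Hence $H$ has $|M|+k_2+k_3\ge|M|+\OPT$ edges.
\end{proof}

Lemma~\ref{paths} in the next section finds, in linear time, a path set containing at least half of the edges of any thin multigraph. The algorithm applies it to $H$ and extends the path set to a tour.

\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
Computing $M$ and $N$ takes time $O(n^{1/2}m)$, and everything else takes linear time. By Theorem~\ref{multi} and Lemma~\ref{paths}, the tour weighs at least $\frac12(|M|+\OPT)$.

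(a) If $n$ is even or $\OPT<n$, then the 1-edges of an optimal tour form an even cycle or a path set. They split into two matchings, so $|M|\geq\frac12\OPT$ and our tour weighs at least $\frac34\OPT$. Otherwise $n$ is odd, $\OPT=n$ and $|M|=(n-1)/2$. Our tour then weighs at least $\lceil(3n-1)/4\rceil$. This equals $(3n+1)/4$ for $n\equiv1\pmod4$ and $(3n-1)/4$ for $n\equiv3\pmod4$.

(b) We guess and contract as in \cite{Pal}, but one edge is enough. Choose a vertex $z$ with at most $m/n$ outgoing 1-edges. For each such edge $(z,v)$, replace $z$ and $v$ by a single vertex that is entered as $z$ was and left as $v$ was. Run the algorithm on this instance, which has an even number of vertices and at most $m$ 1-edges, and put $(z,v)$ back into the resulting tour. Return the best of these tours and the tour from (a). If $\OPT<n$, the tour from (a) suffices. If $\OPT=n$, one of the edges tried lies on an optimal tour. Its instance has optimum $n-1$ and yields a tour of $G$ of weight at least $1+\frac34(n-1)>\frac34n$.
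\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Following \cite{Vish}, change every weight two to zero. A tour of new weight $w$ has original weight $2n-w$, and $\OPT\le n$ implies $2n-\frac34\OPT\le\frac54(2n-\OPT)$.
\end{proof}

\section{Path extraction}

To {\bf\em merge} two vertices $u$ and $v$ is to delete all edges between them and identify them into one vertex $x$. The other edges keep their identity, so each of them can also be read as an edge of the original multigraph.

\begin{observation}\label{lift}
Let $(u,v)$ be an edge of a loopless multigraph $H$, and let $H'$ arise from $H$ by merging $u$ and $v$ and possibly deleting further edges. Let $P$ be a path set of $H'$ such that, in $H$, no edge of $P$ leaves $u$ or enters $v$. Then $P\cup\{(u,v)\}$ is a path set of $H$.
\end{observation}

Indeed, on the path of $P$ through $x$, which may consist of $x$ alone, the vertex $x$ is replaced by the edge $(u,v)$. The other paths do not change.

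\begin{lemma}\label{paths}
Every thin multigraph $H$ with $k$ edges has a path set with at least $k/2$ edges, and such a set can be found in linear time.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. In Cases 1 and 2 we pass to a thin multigraph $H'$ with $k-1$ or $k-2$ edges, and show that every path set $P$ of $H'$ extends by one edge to a path set of $H$. This suffices, because $(k-2)/2+1=k/2$.

\medskip
\noindent{\em Case 1: some vertices $u$ and $v$ are joined by two edges.}
Let $H'$ be obtained by merging $u$ and $v$. By (i), each of them meets at most one other edge. The new vertex $x$ thus has degree at most two, and $H'$ is thin.

Suppose that the two edges are parallel, say both go from $u$ to $v$. By (ii) no other edge leaves $u$ or enters $v$, so Observation~\ref{lift} applies.

Suppose that they are opposite. The set $P$ has at most one edge entering $x$ and at most one leaving $x$. If it has both, then in $H$ one of them meets $u$ and the other meets $v$, because each of $u,v$ has at most one other edge. So we can name the two vertices in such a way that the entering edge, if any, enters $u$, and the leaving edge, if any, leaves $v$. Under either naming $(u,v)$ is an edge of $H$, so Observation~\ref{lift} applies again.

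\medskip
\noindent{\em Case 2: Case 1 does not hold, and some vertex $u$ has outdegree one or indegree one.}
The lemma is invariant under reversing all edges, so we may assume that $u$ has exactly one outgoing edge $(u,v)$. If $v$ meets any other edges, delete one of them, choosing an edge that enters $v$ if there is one. Then merge $u$ and $v$ to obtain $H'$. Since $(u,v)$ was the only edge between $u$ and $v$, we have removed one or two edges.

At $u$ there remain at most two edges, all incoming. By (i) and (ii), at $v$ there remains at most one edge, and it is outgoing. So $H'$ satisfies (i) and (ii). As Case 1 does not hold, any other vertex was joined to each of $u$ and $v$ by at most one edge, and is therefore joined to $x$ by at most two. Hence $H'$ is thin. No remaining edge leaves $u$ or enters $v$, so Observation~\ref{lift} applies.

\medskip
\noindent{\em Case 3: neither of the above holds.}
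Every indegree and outdegree is zero or two. By (i), each non-isolated vertex meets exactly two edges, both incoming or both outgoing. With directions ignored, the edges of $H$ thus form disjoint cycles. The directions alternate along each cycle, so its length is even. Taking every second edge of each cycle gives a matching with $k/2$ edges, which is a path set.

\medskip
For the running time, keep a list of the vertices that are joined to a neighbor by two edges, and a list of the vertices of indegree or outdegree one. Degrees are at most three, so a step of Case 1 or 2 affects a bounded number of vertices and edges. It can be found, performed and recorded in constant time, including the updates of both lists. There are at most $k$ steps. When both lists are empty, we apply Case 3 and undo the steps in reverse order, adding one edge in constant time for each.
\end{proof}

\end{document}
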